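# Minimax Regret for Suggesting Breaks: Sharp Rates and Optimal Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform deciding how often to suggest breaks can test only a few breaking rates, and must extrapolate from them. Saig and Rosenfeld (2023) extrapolate with a Lotka–Volterra model and bound the regret obtained from two tested rates. We replace their bound with the minimax rate, up to universal constants, for any number of tested rates. With two rates, the dependence on the range $\nu$ of user types falls from cubic to quadratic, outcome noise drops out, and small estimation errors enter squared. With $N$ optimally placed rates, errors are amplified by a factor of order $\nu^{\kappa_N}$, where $\kappa_N=9/(3N-2-(-1/2)^{N-1})$. Thus $\Theta(\log\nu)$ rates are necessary and sufficient for constant amplification. For users who follow the continuous-time dynamics, the guarantees also hold against every non-stationary policy.

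## 1. Introduction

Recommendations use up the interest on which future engagement depends. Occasional breaks let interest recover, and so can raise engagement in the long run. The right frequency varies between users, however, and a platform learns about it only through experiments at a handful of breaking rates.

Saig and Rosenfeld (2023) formalized this learning problem. Their method predicts each user's engagement at the tested rates, fits a Lotka–Volterra (LV) equilibrium curve to the predictions, and deploys the maximizer of that curve. Their main theorem concerns two rates at distance $\Delta$, under both of which all users stay engaged. It bounds regret by

$$
\frac{\eta}{\Delta}\left(\varepsilon_{\rm LV}+\varepsilon_{\rm pred}+\varepsilon_{\rm dev}\right),
\qquad
\eta=\frac{\nu^3}{2}+\Big(\nu+\frac{\nu^2}{4}\Big)\mu+2\nu . \tag{1}
$$

The three errors measure model misfit, prediction error and random fluctuation. The parameter $\nu$ bounds users' ratio of reinforcement to decay, and $\mu\ge1$ measures how much their activity scales differ. Since $\varepsilon_{\rm pred}$ and $\varepsilon_{\rm dev}$ both contain outcome noise, at a fixed horizon this bound stays positive even with a correct model and unlimited data.

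Our first goal is to find the true regret in this setting. We show that the minimax rate is

$$
\Phi(K)=K\varepsilon_{\rm LV}+\min\left\{K\varepsilon_{\rm est},\ \frac{K^2\varepsilon_{\rm est}^2}{v}\right\}, \tag{2}
$$

for an explicit amplification factor $K\le\nu^2/\Delta$, whenever $\nu$ is large relative to the tested rates. Here $\varepsilon_{\rm est}$ is the error in estimating *mean* engagement, and $v\ge0$ is a lower bound on users' attainable engagement. Neither $\mu$ nor $\varepsilon_{\rm dev}$ appears.

Our second goal is to determine how much a better experiment can help. Aggressive rates are informative about users who benefit from many breaks, but they drive other users to churn. We therefore drop the assumption that users stay engaged. Our main result is that the minimax regret of the best $N$-rate experiment has order $\Phi(\nu^{\kappa_N})$, where

$$\kappa_2=2,\quad \kappa_3=\tfrac43,\quad \kappa_4=\tfrac89,\quad \kappa_5=\tfrac{16}{23},\quad \kappa_N\sim \tfrac3N .$$

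An explicit design and a fit computed by linear programming attain this rate.

Finally, we address non-stationary policies, whose general study Saig and Rosenfeld leave open. Under the continuous-time dynamics, no schedule of breaks beats the best constant rate by more than $O(\log T/T)$ over a horizon $T$.

### 1.1. Broader Perspective

An experiment on breaks helps a user mostly through the tested rates just below the point at which she would leave. Much milder rates reveal little about where her engagement peaks, and harsher ones return zero. Because users leave at different points, a good experiment must cover many scales. Our results give the cost of leaving a scale uncovered.

### 1.2. Related Work

**Breaks and user dynamics.** The closest work is Saig and Rosenfeld (2023), from which we take the model, the equilibrium formula and the predict-then-fit approach. We know of no later sharpening of (1). Kleinberg and Immorlica (2018) and Calvano et al. (2024) study recovery and disengagement in different models.

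**Pricing and policy learning.** After a change of variables, an LV curve is the revenue curve of a linear demand function. That pricing regret is quadratic in parameter error is a standard idea (e.g., Keskin and Zeevi, 2014), and we use it here. Related fast rates for policies appear in Luedtke and Chambaz (2017). Bahamou et al. (2024) study robust pricing from a few observed demand levels under nonparametric shape constraints. Zhang et al. (2026) extrapolate personalized policies from discrete experiments using a sigmoid-polynomial model. We instead study worst-case error amplification for curves that are clipped by churn.

**Experimental design.** Designs for locating the optimum of a response surface are surveyed by Pronzato and Walter (1993). Minimum-distance fitting and two-point lower bounds are classical tools of optimal recovery (see Donoho, 1994). Our contribution is the resulting characterization for LV curves, including the exponents $\kappa_N$.

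**Lotka–Volterra control.** Our treatment of time-varying schedules combines two known devices: time averages of logarithmic growth rates (Hofbauer and Sigmund, 1998), and storage functions that certify the optimality of a steady state (Faulwasser et al., 2017).

## 2. Problem Setting

**Engagement.** Users $u$ are drawn from a distribution $D$. A stationary policy suggests a break with probability $p$ at each opportunity. We index policies by

$$x=\frac1{1-p}\in[1,\infty].$$

Let $Y_u(x)$ be the number of interactions of $u$ up to time $T$, divided by $T$, and let $\bar\lambda_u(x)=\mathbb E[Y_u(x)\mid u]$. The process generating the interactions is arbitrary. The regret of personalized decisions $\hat x_u$ is

$$\mathrm{Reg}=\mathbb E\Big[\sup_x\bar\lambda_u(x)-\bar\lambda_u(\hat x_u)\Big].$$

**LV curves.** With $q=1-p$, the LV model for engagement rate $\lambda$ and interest $z$ is

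$$\dot\lambda=-\alpha\lambda+\beta qz\lambda,\qquad \dot z=\gamma z(1-z)-\delta qz\lambda, \tag{3}$$

where all four parameters are positive. Put $\rho=\beta/\alpha$, $a=\gamma/\delta$ and $b=a/\rho$. The equilibrium engagement (Saig and Rosenfeld, 2023, Lemma 3.1) is

$$L(x)=(ax-bx^2)_+=b\,x(\rho-x)_+,\qquad L(\infty)=0 .$$

We call $\rho$ the *churn point*. On $[1,\infty]$, the curve is maximized at $\max\{1,\rho/2\}$. We write $V$ for its maximum and $W=b\rho^2/4\ge V$ for its unconstrained peak. The two agree when $\rho\ge2$.

**Experiments and errors.** A *design* $P$ is a set of $N$ arms $1\le x_1<\dots<x_N<\infty$. Here $N$ includes the control arm, if there is one. The experiment yields predictors $f_j(u)\ge0$ of engagement at each arm.

Each user has a reference LV curve $L_u$, with churn point $\rho_u$ and maximum $V_u$. Any choice is allowed, including the best approximation used by Saig and Rosenfeld. The user's modeling and estimation errors are

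$$m_u=\sup_x|\bar\lambda_u(x)-L_u(x)|,\qquad e_u=\max_j|f_j(u)-\bar\lambda_u(x_j)| .$$

We consider all instances satisfying

$$\rho_u\le\nu,\qquad V_u\ge v,\qquad \mathbb E\,m_u\le\varepsilon_{\rm LV},\qquad \mathbb E\,e_u^2\le\varepsilon_{\rm est}^2 . \tag{4}$$

Taking $v=0$ imposes no restriction, and the minimum in (2) is then its first entry.

**Minimax regret.** A *rule* chooses $\hat x_u$, possibly at random, from $u$, $D$, the predictors and the parameters in (4). Let $R^*(P)$ be the infimum over rules of the largest regret over instances satisfying (4).

## 3. From Dynamics to Decisions

### 3.1. Locating the Churn Point

An estimate $\hat\rho\in[0,\infty]$ of the churn point leads to the decision

$$\hat x=\max\{1,\hat\rho/2\},\qquad\text{that is,}\qquad \hat p=\max\{0,1-2/\hat\rho\}. \tag{5}$$

The loss from this decision is controlled by the relative error of the estimate.

**Lemma 3.1.** *For every $\hat\rho$, we have $V-L(\hat x)\le W\min\{1,|\hat\rho/\rho-1|\}^2$.*

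Below the churn point, $L(x)/x$ is affine, so two arms locate $\rho$ by linear extrapolation. To state the resulting bound, define

$$g(V,s)=\min\{V,\,s^2/V\},\qquad g(0,s)=0 .$$

**Lemma 3.2.** *Let $1\le x<y\le\rho$. Suppose that $\hat a,\hat b\in\mathbb R$ satisfy $|\hat aw-\hat bw^2-L(w)|\le d$ for $w\in\{x,y\}$, and put*

$$k=\frac{\rho^2(x+y)}{2xy(y-x)}\le\frac{\rho^2}{x(y-x)} .$$

*If $\hat b>0$ and $\hat\rho=\hat a/\hat b\ge y$, then decision (5) satisfies $V-L(\hat x)\le g(V,kd)$. If $\hat b\le0$, then every decision satisfies this bound.*

Both proofs are in Appendix B.1.

### 3.2. Time-Varying Schedules

Now let $q:[0,T]\to[0,1]$ be any measurable schedule in (3). Fix an initial state $\lambda_0>0$, $z_0\in(0,1]$, and define $J_T(q)=\frac1T\int_0^T\lambda\,dt$. Set

$$B=\lambda_0+\frac\beta\delta+\frac{a\rho}4,\qquad A=\log\frac{(1+\alpha T)B}{\lambda_0},$$

$$\omega=\frac1T\left(\frac{a\max\{1,\rho\}A+2B}{\alpha}+\frac\rho\delta\log\frac1{z_0}\right)=O\!\left(\frac{\log T}T\right).$$

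**Lemma 3.3.** *Every schedule satisfies $J_T(q)\le V+\omega$. Every constant schedule $q=1/x$ satisfies $|J_T(q)-L(x)|\le\omega$.*

The proof is in Appendix B.5. The second bound is uniform in $x$, including at the churn point.

## 4. Learning Breaking Policies

### 4.1. Fitting the Curve

**Interpolation.** With two arms, let $\hat a-\hat bx$ be the line through the points $(x_j,f_j/x_j)$. If $\hat b>0$, apply (5) with $\hat\rho=\hat a/\hat b$. Otherwise choose any decision. This is the closed-form estimator of Saig and Rosenfeld.

**Uniform fit.** When some arms may cause churn, the fit must account for clipping. Choose

$$(\hat a,\hat b)\in\operatorname*{argmin}_{a',b'\ge0}\ \max_j\big|f_j-(a'x_j-b'x_j^2)_+\big| ,$$

and apply (5) with $\hat\rho=\hat a/\hat b$. We read $0/0$ as $0$, and $\hat a/0$ as $\infty$ when $\hat a>0$. Fixing the number of unclipped arms turns the problem into a linear program in three variables. A minimizer therefore exists and can be found by solving $N+1$ such programs.

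Neither fitting rule needs to know the parameters in (4).

### 4.2. Choosing the Arms

Call a design *anchored* if it contains the arms $1$ and $3/2$, which correspond to $p=0$ and $p=1/3$. For an anchored design, define

$$\Gamma(s)=\max\big\{x(y-x):\ x<y\text{ in }P,\ y\le\max\{s,3/2\}\big\},\qquad K_P=\sup_{3/2\le\rho\le\nu}\frac{\rho^2}{\Gamma(\rho/2)} .$$

The pair of anchors gives $\Gamma\ge1/2$. Taking $\rho=3/2$ gives $K_P\ge9/2$.

Between arms $x_k$ and $x_{k+1}$, the ratio defining $K_P$ is governed by $x_{k+1}^2/(x_kx_{k-1})$. Our design equalizes these quantities. Let

$$c_k=\frac{1-(-1/2)^{k-1}}3,\qquad \kappa_N=\Big(\sum_{k=1}^Nc_k\Big)^{-1}=\frac9{3N-2-(-1/2)^{N-1}} .$$

Then $c_1=0$, all $c_k$ are nonnegative, and $2c_k+c_{k-1}=1$ for $k\ge2$. The *balanced design* is

$$x_1=1,\qquad x_{k+1}=\tfrac32\,\nu^{\kappa_Nc_k}\,x_k\quad(1\le k<N). \tag{6}$$

It is anchored, since $x_2=3/2$.

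## 5. Theoretical Guarantees

We begin in the setting of (1). Write $q_j=1/x_j$ and $\Delta=q_1-q_2$.

**Theorem 5.1 (Two arms).** *Suppose that $N=2$ and $\rho_u>x_2$ for all users. Let*

$$K=\frac{\nu^2q_1q_2(q_1+q_2)}{2\Delta}\le\frac{\nu^2}\Delta .$$

*Interpolation satisfies*

$$\mathrm{Reg}\le\mathbb E\big[2m_u+g\big(V_u,K(m_u+e_u)\big)\big]\le\min\big\{(K+2)\varepsilon_{\rm LV}+K\varepsilon_{\rm est},\ 3\Phi(K)\big\}.$$

*If $\nu\ge4x_2$, then every rule has regret at least $2^{-12}\Phi(K)$ on some instance satisfying these hypotheses.*

The next two results allow users to churn under any of the arms. Below, $c>0$ denotes a universal constant.

**Theorem 5.2 (Every anchored design).** *Let $\nu\ge4$ and let $P$ be anchored. The uniform fit has regret at most $3\Phi(2K_P)$, and*

$$c\,\Phi(K_P)\le R^*(P)\le12\,\Phi(K_P).$$

**Theorem 5.3 (Optimal experiments).** *Let $\nu\ge4$ and $N\ge2$. The uniform fit with the balanced design satisfies*

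$$\mathrm{Reg}\le3\,\Phi\big(81\,\nu^{\kappa_N}\big).$$

*Every design with $N$ arms, anchored or not, satisfies*

$$R^*(P)\ge c\,\Phi\big(\nu^{\kappa_N}\big).$$

Since $\Phi(sK)\le s^2\Phi(K)$ for $s\ge1$, these bounds match up to universal constants, simultaneously in $N$, $\nu$, $v$ and both errors.

**Corollary 5.4 (Non-stationary benchmark).** *Suppose each user follows (3) with her own parameters and initial state, and engagement is measured by $J_T$. Then all the upper bounds above hold with $m_u$ replaced by $\omega_u$ and $\varepsilon_{\rm LV}$ by $\mathbb E\,\omega_u$, even when regret is measured against each user's best measurable schedule.*

This benchmark includes feedback policies that know the user's parameters and observe her latent interest.

Proofs are in Appendix B. The upper bounds come from choosing a suitable pair of arms for each user in Lemma 3.2. The lower bounds hide two different peaks in a gap between arms. A linear programming argument then shows that every design has a costly gap. We now interpret the terms.

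**Comparison with (1).** Saig and Rosenfeld assume $\mathbb E(f_j(u)-Y_u(x_j))^2\le\varepsilon_{\rm pred}^2$. For a fresh outcome,

$$\mathbb E(f_j-Y_u(x_j))^2=\mathbb E(f_j-\bar\lambda_u(x_j))^2+\mathbb E\operatorname{Var}(Y_u(x_j)\mid u).$$

With two arms we may therefore take $\varepsilon_{\rm est}\le\sqrt2\,\varepsilon_{\rm pred}$. Both $\nu^2+2$ and $\sqrt2\nu^2$ are smaller than $\eta$ for all $\nu,\mu\ge1$. Theorem 5.1 thus improves (1) for the same algorithm under the same assumptions.

Their formal statement bounds the expected absolute difference between the *realized* rates of the optimal and learned policies, assuming $\mathbb E|Y_u-\bar\lambda_u|\le\varepsilon_{\rm dev}$. That quantity is at most $\mathrm{Reg}+2\varepsilon_{\rm dev}$, so it is improved as well.

**Estimation error.** The quantity $\mathbb E\,e_u^2$ is at most the sum of the predictors' excess squared risks. Fix a design, and suppose that $v>0$ and the model is correct. Excess risk $O(1/n)$ from $n$ samples then gives regret $O(1/n)$.

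**Modeling error.** The term $K\varepsilon_{\rm LV}$ cannot be removed by collecting more data. In the instances that force it, the experimental observations have identical distributions.

**Number of arms.** We have $\kappa_N\le3/(N-1)$, so $N\ge1+3\log_2\nu$ arms give

$$\mathrm{Reg}=O\big(\varepsilon_{\rm LV}+\min\{\varepsilon_{\rm est},\ \varepsilon_{\rm est}^2/v\}\big).$$

Conversely, $\nu^{\kappa_N}$ stays bounded only if $N=\Omega(\log\nu)$. Placement also matters. If all arms of an anchored design are at most $\bar x$, then $K_P\ge4\nu^2/\bar x^2$, however many arms there are.

## 6. Discussion

The regret of learning to suggest breaks is governed by one amplification factor, which can be computed from the design before any data are collected. The best factor attainable with $N$ arms has order $\nu^{\kappa_N}$. Under the continuous dynamics, a good constant breaking rate also competes with all schedules.

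We have treated the estimation error as given. Dividing a fixed sample among more arms increases that error, and the best allocation will depend on the predictor class. Designs that adapt to earlier observations are another natural next step.

## A. Ethics and Limitations

The balanced design can expose participants to very frequent breaks, and our regret does not charge for harm during the experiment. Higher engagement also need not mean greater well-being.

The results are theoretical, and the universal constants are not optimized. The lower bound for estimation error applies to rules that access the experiment through its predictors. Theorems 5.1–5.3 allow any interaction process, but Corollary 5.4 is proved only for the differential equation (3). We do not claim it for the discrete stochastic dynamics simulated by Saig and Rosenfeld.

## B. Deferred Proofs

### B.1. Properties of LV Curves

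**Proof of Lemma 3.1.** The loss is always at most $V\le W$, so it suffices to bound it by $b(\hat\rho-\rho)^2/4$ for finite $\hat\rho$. We use $L(x)\ge W-b(x-\rho/2)^2$.

If $\hat\rho\ge2$, then $\hat x=\hat\rho/2$, and the claim follows directly. If $\hat\rho<2$, then $\hat x=1$, and the loss equals $b(\rho-2)_+^2/4\le b(\rho-\hat\rho)^2/4$. ∎

**Proof of Lemma 3.2.** The affine function $h(w)=\hat a-\hat bw-b(\rho-w)$ satisfies $|h(x)|\le d/x$ and $|h(y)|\le d/y$. Put

$$S=\frac{d\,(1/x+1/y)}{y-x}=\frac{2kd}{\rho^2}.$$

The slope of $h$ is at most $S$ in absolute value. For $w\ge y$,

$$|h(w)|\le\frac{(w-y)|h(x)|+(w-x)|h(y)|}{y-x}\le wS .$$

If $\hat b\le0$, the slope $b-\hat b$ is at least $b$. Hence $b\le S$, which gives $kd\ge2W\ge V$. Then $g(V,kd)=V$, and this bounds the loss of every decision.

Otherwise, take $w=\min\{\hat\rho,2\rho\}\ge y$ and $t=\min\{1,|\hat\rho/\rho-1|\}$. Write

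$$h(w)=\hat b(\hat\rho-w)+b(w-\rho).$$

If $w=\hat\rho$, then $|h(w)|=b\rho t$. If $w=2\rho$, then $h(w)\ge b\rho=b\rho t$. In both cases $b\rho t\le2\rho S$, so $t\le kd/W$. By Lemma 3.1, the loss is at most $(kd)^2/W\le(kd)^2/V$. It is also at most $V$. ∎

### B.2. Upper Bounds

**Lemma B.1 (Averaging).** *Suppose that $K\ge2$ and $V_u-L_u(\hat x_u)\le g(V_u,K(m_u+e_u))$ for every user. Then*

$$\mathrm{Reg}\le\mathbb E\big[2m_u+g(V_u,K(m_u+e_u))\big]\le\min\{(K+2)\varepsilon_{\rm LV}+K\varepsilon_{\rm est},\ 3\Phi(K)\}.$$

*Proof.* Replacing $\bar\lambda_u$ by $L_u$ changes a user's regret by at most $2m_u$, which gives the first inequality. The linear bound follows from $g(V,s)\le s$ and $\mathbb E\,e_u\le\varepsilon_{\rm est}$.

Next, $g$ is $2$-Lipschitz in $s$, so

$$g(V_u,K(m_u+e_u))\le2Km_u+g(V_u,Ke_u).$$

The last term is at most both $Ke_u$ and $K^2e_u^2/v$. Take expectations and use $2K+2\le3K$. ∎

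**Upper bound in Theorem 5.1.** The interpolant $\hat aw-\hat bw^2$ equals $f_j$ at $x_j$, so Lemma 3.2 can be used with $d=m_u+e_u$. If $\hat b>0$, then $f_2\ge0$ implies $\hat\rho\ge x_2$, as that lemma requires. Its constant is

$$k=\frac{\rho_u^2q_1q_2(q_1+q_2)}{2\Delta}\le K .$$

With $s=x_1/x_2$, the condition $\rho_u\ge x_2$ gives $k\ge(1+s)/(2s(1-s))\ge2$. Now apply Lemma B.1. ∎

**Upper bound in Theorem 5.2.** Fix a user and omit the subscript. Let $\hat L$ be the fitted clipped curve, and let $d=\max_j|\hat L(x_j)-L(x_j)|$. Since $L$ is feasible for the fit, $d\le2(m+e)$. By Lemma B.1, applied with $2K_P$, it suffices to prove

$$V-L(\hat x)\le g(V,K_Pd). \tag{7}$$

*Case 1: $\rho<3/2$.* Here $x=1$ is optimal, so the loss is zero if $\hat\rho\le2$. If $\hat\rho>2$, then $\hat a\ge2\hat b$, and

$$\hat L(3/2)=\tfrac32\big(\hat a-\tfrac32\hat b\big)\ge\tfrac34(\hat a-\hat b)=\tfrac34\hat L(1).$$

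Since $L(3/2)=0$, we have $\hat L(3/2)\le d$. Therefore $V=L(1)\le\hat L(1)+d\le7d/3\le K_Pd$. The right side of (7) then equals $V$.

*Case 2: $\rho\ge3/2$.* Choose arms $x<y$ attaining $\Gamma(\rho/2)$. Then $y\le\rho$ and $\rho^2/(x(y-x))\le K_P$. If $\hat\rho\ge y$, the fitted curve is unclipped at both arms, and Lemma 3.2 gives (7).

If $\hat\rho<y$, then $\hat L(y)=0$, so $by(\rho-y)\le d$. We claim that the loss is at most $b(\rho-y)^2$. By the definition of $\Gamma$, one of the following holds.

- We have $y\le\rho/2$. Then the loss is at most $W=b\rho^2/4\le b(\rho-y)^2$.
- We have $y\le3/2$. Then $\hat x=1$, and the loss is $b(\rho-2)_+^2/4\le b(\rho-y)^2$.

Consequently,

$$V-L(\hat x)\le\frac{d^2}{by^2}=\frac1W\Big(\frac{\rho d}{2y}\Big)^2\le\frac{(K_Pd)^2}V,$$

where we used $\rho/(2y)\le\rho^2/y^2\le K_P$. The loss is also at most $V$, so (7) holds. ∎

**Upper bound in Theorem 5.3.** Extend (6) by one step to an auxiliary point $x_{N+1}=(3/2)^N\nu$. Given $\rho\in[3/2,\nu]$, choose $k\in\{2,\dots,N\}$ with

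$$x_k\le\max\{\rho/2,3/2\}<x_{k+1}.$$

Consecutive arms have ratio at least $3/2$, so $\Gamma(\rho/2)\ge x_{k-1}(x_k-x_{k-1})\ge x_{k-1}x_k/3$. Hence

$$\frac{\rho^2}{\Gamma(\rho/2)}\le\frac{12\,x_{k+1}^2}{x_kx_{k-1}}=12\Big(\frac32\Big)^3\nu^{\kappa_N(2c_k+c_{k-1})}=\frac{81}2\,\nu^{\kappa_N}.$$

Thus $2K_P\le81\nu^{\kappa_N}$, and the upper bound in Theorem 5.2 applies. ∎

### B.3. Indistinguishable Instances

Any bounded nonnegative curve $\bar\lambda$ is realized by a Poisson process with rate $\bar\lambda(x)$ under policy $x$. It therefore suffices to specify curves. Each construction below consists of two worlds with the same users and predictors, so a rule's decision has the same distribution in both. A construction is needed only when the corresponding error parameter is positive.

**Lemma B.2 (A gap in the design).** *Let $4\le\rho_0\le\nu$, and suppose that $(\rho_0/4,\rho_0)$ contains no arm. Let $M>0$ satisfy $Mx(y-x)\le\rho_0^2$ for all arms $x<y\le\rho_0/4$. Then every rule has regret at least $2^{-12}\Phi(M)$ on an instance satisfying (4) whose churn points all lie in $[3\rho_0/4,\rho_0]$.*

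*Proof.* Let $y$ be the largest arm that is at most $\rho_0/4$, or $y=0$ if there is none. For $V>0$ and $0<t\le1/4$, put

$$\rho_1=(1-t)\rho_0,\qquad b_0=\frac{4V}{\rho_0^2},\qquad b_1=b_0\frac{\rho_0-y}{\rho_1-y},\qquad L_i(x)=b_ix(\rho_i-x)_+ .$$

*The curves are close on the design.* For $x\le y$,

$$L_1(x)-L_0(x)=(b_1-b_0)\,x(y-x)\ge0 .$$

Since $\rho_1-y\ge\rho_0/2$, we have $b_1-b_0\le2tb_0$. Both curves vanish at all remaining arms. Therefore

$$\max_j|L_1(x_j)-L_0(x_j)|\le\frac{8tV}M. \tag{8}$$

*The curves require different decisions.* Their maxima are $V_0=V$ and $V_1\ge(1-t)V\ge3V/4$, because $b_1/b_0\ge\rho_0/\rho_1$. Both maximizers $\rho_i/2$ exceed $1$, so

$$V_i-L_i(x)=V_i\min\{1,(1-2x/\rho_i)^2\}.$$

The maximizers are $t\rho_0/2$ apart. For every $x$, some $i$ therefore has $|1-2x/\rho_i|\ge t/2$, and the two losses sum to at least $3Vt^2/16$. It follows that every random decision satisfies

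$$\max_{i\in\{0,1\}}\mathbb E[V_i-L_i(\hat x)]\ge\frac{3Vt^2}{32}. \tag{9}$$

*Estimation error.* Take $V=\max\{2v,M\varepsilon_{\rm est}/2\}$ and $t=M\varepsilon_{\rm est}/(8V)\le1/4$. In world $i$, a single user has true and reference curve $L_i$. In both worlds, the predictions are $L_0(x_j)$. By (8), both instances satisfy (4). By (9), the regret in one of them is at least

$$\frac{3M^2\varepsilon_{\rm est}^2}{2048\,V}\ge\frac3{4096}\min\Big\{M\varepsilon_{\rm est},\ \frac{M^2\varepsilon_{\rm est}^2}v\Big\}.$$

*Modeling error.* Take $t=1/4$, $V=\max\{2v,M\varepsilon_{\rm LV}/2\}$ and $d=2V/M\ge\varepsilon_{\rm LV}$. Give one user probability $\varepsilon_{\rm LV}/d$. All other users have true and reference curve $L_0$ in both worlds.

In world $0$, the distinguished user also has true and reference curve $L_0$. In world $1$, her reference curve is $L_1$ and her true curve is

$$\bar\lambda(x)=\begin{cases}\max\{L_0(x),\,L_1(x)-d\},&x\le y,\\ L_1(x),&x>y.\end{cases}$$

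This curve is continuous, lies between $L_1-d$ and $L_1$, and has the same maximizer and maximum as $L_1$. By (8), it agrees with $L_0$ at every arm. The predictions $L_0(x_j)$ are thus exact in both worlds, and (4) holds. By (9), the regret in one world is at least

$$\frac{\varepsilon_{\rm LV}}d\cdot\frac{3V}{512}=\frac{3M\varepsilon_{\rm LV}}{1024}.$$

The larger of the two lower bounds is at least their average, which is at least $2^{-12}\Phi(M)$. ∎

**Lemma B.3 (A bound for all designs).** *If $\nu\ge4$, then every design satisfies $R^*(P)\ge2^{-12}\Phi(1)$.*

*Proof.* Use the curves above with $\rho_0=4$ and $y=0$. On $[0,\rho_1]$,

$$|L_1-L_0|=(b_1-b_0)x^2\le tb_0\rho_0^2=4tV .$$

On $[\rho_1,\rho_0]$ we have $L_1=0$ and $L_0\le tb_0\rho_0^2$. Thus (8) holds with $M=1$ for every design. Inequality (9) does not involve the design, so the estimation construction applies with $M=1$.

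For modeling error, fix a reference curve $L_0$ with $\rho_0=4$ and $V\ge v$. Choose disjoint intervals $I_0,I_1$ near its peak that contain no arms and on which $L_0\ge V-\varepsilon_{\rm LV}/2$. In world $i$, add to $L_0$ a continuous nonnegative bump of height $\varepsilon_{\rm LV}$ supported in $I_i$. Use the exact predictions $L_0(x_j)$ in both worlds.

Any decision outside $I_i$ loses at least $\varepsilon_{\rm LV}/2$ in world $i$. For some $i$, this happens with probability at least $1/2$, giving regret at least $\varepsilon_{\rm LV}/4$. Combine the two bounds as before. ∎

### B.4. Minimax Lower Bounds

We use that $\Phi$ is continuous and nondecreasing, with $\Phi(K/s)\ge\Phi(K)/s^2$ for $s\ge1$.

**Lower bound in Theorem 5.1.** Apply Lemma B.2 with $\rho_0=\nu\ge4x_2$ and $M=K\le\nu^2/(x_1(x_2-x_1))$. All churn points in its instances are at least $3\nu/4>x_2$. ∎

**Lower bound in Theorem 5.2.** Fix $\rho\in[3/2,\nu]$ and put $Q=\rho^2/\Gamma(\rho/2)$. We show that $R^*(P)\ge2^{-12}\Phi(Q/2^{13})$.

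- If $\rho<64$, then $Q\le2^{13}$, and Lemma B.3 suffices.
- If both $(\rho/64,\rho/16)$ and $(\rho/8,\rho/2)$ contain arms, then $\Gamma(\rho/2)\ge\rho^2/1024$. Lemma B.3 again suffices.
- Otherwise, Lemma B.2 applies with some $\rho_0\in\{\rho/16,\rho/2\}$ and $M=\rho_0^2/\Gamma(\rho/2)\ge Q/256$.

Taking the supremum over $\rho$ proves the claim. ∎

**Lower bound in Theorem 5.3.** Let $y_k=\min\{x_k,\nu\}$ for $k\le N$, and let $y_{N+1}=\nu$.

Suppose first that $y_2\ge16$. At most one arm lies below $16$, so one of $(1,4)$ and $(4,16)$ contains no arm, and there is no pair of arms below it. Lemma B.2 then applies with every $M$, and in particular with $M=\nu^{\kappa_N}$.

Now suppose that $y_2<16$. Put $h_k=\log(y_{k+1}/y_k)\ge0$, and note that $h_1<\log16$. Call an index $k\in\{2,\dots,N\}$ *wide* if $h_k\ge\log4$.

For a wide index, $y_k=x_k$ and $y_{k-1}=x_{k-1}$, and the interval $(y_{k+1}/4,\,y_{k+1})$ contains no arm. Every pair of arms $x<y\le x_k$ has $x(y-x)\le x_{k-1}x_k$. So Lemma B.2 applies with $\rho_0=y_{k+1}$ and

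$$M_k=\frac{y_{k+1}^2}{y_ky_{k-1}}=\exp(2h_k+h_{k-1}).$$

Let $M$ be the maximum of $1$ and the values $M_k$ over wide indices. Lemmas B.2 and B.3 give $R^*(P)\ge2^{-12}\Phi(M)$.

We next show that

$$2h_k+h_{k-1}\le\log(256M)\qquad(2\le k\le N). \tag{10}$$

This is immediate if $k$ is wide. If it is not, then $2h_k<\log16$, and it remains to check that $h_{k-1}\le\log(16M)$. This holds for $k-1=1$ and when $k-1$ is not wide. When $k-1$ is wide, it follows from $2h_{k-1}\le\log M$.

Multiply inequality $k$ of (10) by $c_{N+2-k}\ge0$ and sum over $k$. For $2\le k\le N$, the coefficient of $h_k$ is $2c_{N+2-k}+c_{N+1-k}=1$, where the case $k=N$ uses $c_1=0$. The coefficient of $h_1$ is nonnegative, and the weights sum to $1/\kappa_N$. Therefore

$$\log\frac\nu{16}\le\log\frac\nu{y_2}=\sum_{k=2}^Nh_k\le\frac{\log(256M)}{\kappa_N}.$$

Since $\kappa_N\le2$, we obtain $M\ge2^{-16}\nu^{\kappa_N}$, which completes the proof. ∎

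### B.5. Non-Stationary Policies

**Proof of Lemma 3.3.** Under any schedule, $\lambda>0$ and $0<z\le1$. Let $\sigma=\lambda+(\beta/\delta)z$. The control cancels from its derivative:

$$\dot\sigma=-\alpha\lambda+\alpha a\rho\,z(1-z). \tag{11}$$

In particular, $\dot\sigma\le-\alpha(\sigma-\beta/\delta-a\rho/4)$, so $\lambda\le\sigma\le B$ at all times.

Let $\tau$ be the last time in $[0,T]$ at which $\lambda\ge\lambda_0/(1+\alpha T)$. Then $\int_\tau^T\lambda\le B/\alpha$ and $|\log(\lambda(\tau)/\lambda_0)|\le A$. Integrating $\dot\lambda/\lambda=\beta qz-\alpha$ gives

$$\Big|\int_0^\tau qz\,dt-\frac\tau\rho\Big|\le\frac A\beta . \tag{12}$$

For any $s\in[0,1]$, concavity gives $z(1-z)\le s(1-s)+(1-2s)(z-s)$. Integrating (11) over $[0,\tau]$ and adding the contribution of $[\tau,T]$, we get

$$TJ_T(q)\le Ta\rho\,s(1-s)+a\rho(1-2s)\int_0^\tau(z-s)\,dt+\frac{2B}\alpha . \tag{13}$$

*Arbitrary schedules.* Take $s=\min\{1,\max\{1/2,1/\rho\}\}$, for which $a\rho\,s(1-s)=V$. If $s=1/2$, the middle term of (13) vanishes. Otherwise $-1\le1-2s<0$ and $s\le1/\rho$. Using $z\ge qz$ and (12), we get $\int_0^\tau(z-s)\ge-A/\beta$. The middle term is then at most $a\rho A/\beta=aA/\alpha$. Hence $J_T(q)\le V+\omega$.

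*Constant schedules, upper bound.* Take $s=\min\{1,x/\rho\}$, for which $a\rho\,s(1-s)=L(x)$. If $x<\rho$, then (12) gives $|\int_0^\tau(z-s)|\le xA/\beta\le\rho A/\beta$. If $x\ge\rho$, then $qz\le z/\rho$, and (12) gives $0\le\int_0^\tau(1-z)\le\rho A/\beta$. In both cases the middle term of (13) is at most $a\rho A/\alpha$. Hence $J_T(q)\le L(x)+\omega$.

*Constant schedules, lower bound.* The claim is trivial if $x\ge\rho$, so assume $x<\rho$. Integrating $\dot\lambda/\lambda$ over $[0,T]$ and using $\lambda(T)\le B$ gives $\int_0^Tz\le x(T/\rho+A/\beta)$. Integrating $\dot z/z$ and using $z(T)\le1$ then gives

$$\int_0^T\lambda\,dt=\frac x\delta\Big(\gamma T-\gamma\int_0^Tz\,dt-\log\frac{z(T)}{z_0}\Big)\ge TL(x)-\frac{a\rho A}\alpha-\frac\rho\delta\log\frac1{z_0}.$$

Thus $J_T(q)\ge L(x)-\omega$. ∎

**Proof of Corollary 5.4.** Take each user's own equilibrium curve as her reference curve. Lemma 3.3 gives $m_u\le\omega_u$ and

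$$\sup_qJ_{T,u}(q)-J_{T,u}(1/\hat x_u)\le V_u-L_u(\hat x_u)+2\omega_u .$$

The bounds on $V_u-L_u(\hat x_u)$ in Appendix B.2 are nondecreasing in $m_u$. The proof of Lemma B.1 therefore applies with $\omega_u$ in place of $m_u$. ∎
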